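# A Self-Concordant Barrier for IQC Optimization Problems with Parameter Polylogarithmic in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider IQC optimization problems with $n$ decision variables, $m$ states, an $r\times r$ frequency dependent inequality, and a nonempty bounded feasible set. Let $N=m+r+1$. Kao stated that a certain barrier for such problems is self-concordant with an undetermined constant. We show that no such constant exists in general, and we construct a self-concordant barrier with parameter $O(n^3+n\log^2N)$, uniformly in the data. Given the solution of one Riccati equation, its value, gradient and Hessian can be approximated deterministically in polynomially many arithmetic operations. We also give a path-following algorithm which reaches relative accuracy $\epsilon$ in $O(\sqrt n\,\log^2N\,\log(N\kappa_0/\epsilon))$ Newton steps, where $\kappa_0$ measures the centrality of a given feasible starting point.

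**Keywords:** interior point method, self-concordance, integral quadratic constraint, Lewis weights.

**AMS classification:** 93D09, 90C51

## 1 Introduction

Robustness analysis by Integral Quadratic Constraints (IQC) [8] leads to optimization over a linear matrix inequality (LMI) which must hold at every frequency. Often the number $m$ of states is much larger than the number $n$ of decision variables. The Kalman–Yakubovich–Popov lemma converts the problem into a semidefinite program (SDP) with $m(m+1)/2$ additional variables. The logarithmic barrier of this SDP has parameter $m+r$, so the guaranteed number of Newton steps grows like $\sqrt{m+r}$.

Several methods reduce the cost of a step, by structured linear algebra [12], by frequency sampling [7], or by cutting planes [13]. Kao [3], see also [4], proposed barriers in the original variables, defined by an integral over frequency. The main theorem of [3] asserts that one of them is self-concordant. The constant is left undetermined, so no complexity bound follows. Another convex barrier in the original variables, built from the extreme solutions of a Riccati equation, is given in [2].

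In principle the parameter need not depend on $m$, because the universal barrier has parameter $n$ [10, 6]. That barrier, however, is defined by an $n$-dimensional volume. Computable barriers with parameter nearly linear in $n$ were found by Lee and Sidford for polytopes [5], and recently by Song and Zhang for finite LMIs [11]. The latter result does not cover a continuum of frequencies, and on the equivalent SDP it counts all the additional variables. To our knowledge, $m+r$ remains the best published parameter of a deterministically and efficiently computable barrier for IQC problems with many states.

In this paper we first show that the theorem of [3] is false as stated. We then give a barrier for the same feasible set with explicit constants and parameter $O(n^3+n\log^2N)$, where $N=m+r+1$. The dependence on the number of states thus drops from linear to polylogarithmic, at the price of a cubic dependence on $n$. The construction integrates the trace-power potential of Song and Zhang against a frequency weight which moves with the decision variable. The new steps are to choose a weight that detects arbitrarily narrow resonances, and to control the nonconvex terms caused by its motion. The same weight yields an algorithm whose number of Newton steps is $\sqrt n$ times logarithmic factors.

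Section 2 states the problem and Section 3 recalls the path-following method. Section 4 presents the barrier and Section 5 the algorithms. Section 6 compares the bounds with earlier ones. The proof of the main theorem is in the Appendix.

## 2 Notations and Problems Under Consideration

We write $M'$ and $M^*$ for the transpose and the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The $k$th differential is $\nabla^k$. All integrals are over $\omega\in\mathbf R$, and we often omit $\omega$ and $d\omega$. Constants in $O(\cdot)$ are absolute.

### IQC Optimization Problems

Let $A\in\mathbf R^{m\times m}$ be Hurwitz, $B\in\mathbf R^{m\times r}$, and $K(\omega)=(j\omega I-A)^{-1}B$. Given real matrices $Q_i=Q_i'$, $F_i$, $R_i=R_i'$, put

$$\mathbf H_i=\begin{bmatrix}K\\ I\end{bmatrix}^*\begin{bmatrix}Q_i&F_i\\F_i'&R_i\end{bmatrix}\begin{bmatrix}K\\ I\end{bmatrix},\qquad \mathbf H(\omega,\lambda)=\mathbf H_0(\omega)+\sum_{i=1}^n\lambda_i\mathbf H_i(\omega).$$

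The problem, with $c\ne0$, is

$$v^*=\inf_{\lambda\in\Omega}c'\lambda,\qquad \Omega=\{\lambda\mid \mathbf H(\omega,\lambda)>0\ \ \forall\omega\in[0,\infty]\}.\tag{1}$$

Since the data are real, the inequality then holds for negative $\omega$ as well. The case $m=0$ is an ordinary LMI.

We assume throughout that **$\Omega$ is nonempty and bounded**. Then $\mathbf H_1,\dots,\mathbf H_n$ are linearly independent, so $n\le N^2$. We take $(A,B)$ controllable. This loses nothing, since restriction to the controllable subspace preserves $\mathbf H$ and does not increase $m$.

For $\lambda\in\Omega$ and $h\in\mathbf R^n$, define

$$X_i=\mathbf H^{-1/2}\mathbf H_i\mathbf H^{-1/2},\qquad X_h=\sum_i h_iX_i,\qquad |h|_\lambda=\sup_\omega\|X_h(\omega)\|.$$

If $|h|_\lambda<1$, then $\lambda+h\in\Omega$. As $\Omega$ is bounded, $|\cdot|_\lambda$ is a norm.

## 3 The Interior Path-Following Algorithm

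Let $\mathcal F$ be a smooth convex function on a bounded open convex set $C\subset\mathbf R^n$. Consider the following properties, where the inequalities are required for all $\lambda\in C$ and $h\in\mathbf R^n$.

- (P1) $\mathcal F(\lambda)\to\infty$ as $\lambda$ tends to the boundary of $C$.
- (P2) $(\nabla\mathcal F(\lambda)[h])^2\le\vartheta\,\nabla^2\mathcal F(\lambda)[h,h]$.
- (P3) $|\nabla^3\mathcal F(\lambda)[h,h,h]|\le c_2(\nabla^2\mathcal F(\lambda)[h,h])^{3/2}$.

If they hold with $c_2=2$, then $\mathcal F$ is a *self-concordant barrier with parameter $\vartheta$*. For general $c_2$, the function $(c_2/2)^2\mathcal F$ is one with parameter $(c_2/2)^2\vartheta$.

We call $\mu\in C$ *$\kappa$-central* if $\mu+(C-C)/\kappa\subset C$. Necessarily $\kappa\ge2$.

**Theorem 1** ([10, Section 3.2], [9, Section 4.2]). *Suppose that a self-concordant barrier for $C$ with parameter $\vartheta$ and a $\kappa$-central point are given. The path-following method finds*

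1. *a $7\vartheta$-central point in $O(\sqrt\vartheta\log(\vartheta\kappa))$ Newton steps;*
2. *for $0<\epsilon<1$, a point $\lambda\in C$ with $c'\lambda-\inf_Cc'x\le\epsilon(\sup_Cc'x-\inf_Cc'x)$ in $O(\sqrt\vartheta\log(\vartheta\kappa/\epsilon))$ Newton steps.*

A point as in statement 2 has *relative accuracy* $\epsilon$. Statement 1 is the usual centering stage. It returns a point within distance $1/9$ of the minimizer of the barrier, in the Hessian norm at the minimizer. In that norm $C$ lies between the concentric balls of radii $1$ and $3\vartheta$, which gives the constant $7\vartheta$.

## 4 A New Barrier Function for IQC Optimization Problems

### 4.1 The Barrier with a Fixed Weight

Theorem 2 of [3] states that

$$\mathcal B(\lambda)=\log\mathcal G(\lambda),\qquad \mathcal G(\lambda)=\frac1\pi\int\operatorname{tr}\mathbf H(\omega,\lambda)^{-1}\frac{d\omega}{1+\omega^2},$$

satisfies (P3) with some finite $c_2$. The proof there treats one line at a time, and the bound need not be uniform over lines.

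**Example 1.** Let $\mathbf H=\operatorname{diag}(\lambda_1,1-\lambda_1,\lambda_2,1-\lambda_2)$. Then $\Omega=(0,1)^2$ and $\mathcal G=u(\lambda_1)+u(\lambda_2)$, where $u(x)=1/x+1/(1-x)$. Take $h=(0,1)'$ and $\lambda_2=1/3$, and let $\lambda_1\to0$, so that $\mathcal G\to\infty$. For $k=2,3$,

$$\nabla^k\mathcal B[h,\dots,h]=u^{(k)}(1/3)\,\mathcal G^{-1}+O(\mathcal G^{-2}),\qquad u^{(k)}(1/3)\ne0.$$

The ratio $|\nabla^3\mathcal B[h,h,h]|/(\nabla^2\mathcal B[h,h])^{3/2}$ grows like $\mathcal G^{1/2}$. Hence (P3) fails for every $c_2$.

We will change both the integrand and the weight of $\mathcal G$.

### 4.2 The Moving Weight

Let $\lambda\in\Omega$ and $Q=Q_0+\sum\lambda_iQ_i$, and define $F$ and $R$ likewise. We use the standard spectral factorization.

**Lemma 1** ([14, Chapter 13]). *The Riccati equation*

$$PA+A'P+Q-(PB+F)R^{-1}(PB+F)'=0\tag{2}$$

*has a unique symmetric solution for which $A_H=A+BC_H$ is Hurwitz, where $C_H=-R^{-1}(PB+F)'$. The matrix $\Psi=(I+C_H(j\omega I-A_H)^{-1}B)R^{-1/2}$ satisfies*

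$$\mathbf H^{-1}=\Psi\Psi^*,\qquad K\Psi=(j\omega I-A_H)^{-1}BR^{-1/2}.$$

Put $\tilde X_h=\sum h_i\Psi^*\mathbf H_i\Psi$. Then $\tilde X_h=U^*X_hU$, where $U=\mathbf H^{1/2}\Psi$ is unitary and independent of $h$.

Let $s_1,\dots,s_m$ be the eigenvalues of $A_H$, let $s_0=-1$, and define

$$\rho_\lambda(\omega)=\frac1\pi\sum_{k=0}^m\frac{|\operatorname{Re}s_k|}{|j\omega-s_k|^2}.\tag{3}$$

The term $k=0$ is the weight used in [3]. Each term has integral one, so $\int\rho_\lambda=m+1$.

**Lemma 2.** *The weight is smooth in $\lambda$, and for all $k\ge1$,*

$$|\nabla^k\rho_\lambda(\omega)[h,\dots,h]|\le k!\,(2|h|_\lambda)^k\rho_\lambda(\omega).$$

*Proof.* By Lemma 1 and controllability, $Y=\frac1{2\pi}\int K\mathbf H^{-1}K^*$ is positive definite and solves $A_HY+YA_H'+BR^{-1}B'=0$. Therefore

$$K\mathbf H^{-1}K^*=(j\omega I-A_H)^{-1}Y+Y(j\omega I-A_H)^{-*},$$

and so

$$\rho_\lambda=\frac1{\pi(1+\omega^2)}+\frac1{2\pi}\operatorname{tr}(Y^{-1}K\mathbf H^{-1}K^*).\tag{4}$$

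This proves smoothness.

Put $V=(2\pi)^{-1/2}\mathbf H^{-1/2}K^*Y^{-1/2}$, so that $\int V^*V=I$. At $\lambda+th$, the last term of (4) equals

$$\operatorname{tr}\Big(\big({\textstyle\int}T_t\big)^{-1}T_t(\omega)\Big),\qquad T_t=V^*(I+tX_h)^{-1}V.$$

Let $M=|h|_\lambda$. The coefficient of $t^k$ in $T_t(\omega)$ has trace norm at most $M^k\operatorname{tr}V^*V$. The coefficient of $t^k$ in $\int T_t$ has spectral norm at most $M^k$. By the Neumann series, the Taylor coefficients of the last term of (4) are dominated by those of

$$\Big(1-\frac{Mt}{1-Mt}\Big)^{-1}\frac{\operatorname{tr}V^*V}{1-Mt}=\frac{\operatorname{tr}V^*V}{1-2Mt}.$$

Finally, $\operatorname{tr}V^*V\le\rho_\lambda$. $\square$

The next lemma says that no peak is narrow when width is measured by $\rho_\lambda$.

**Lemma 3.** *Let $T(\omega)$ be a block column whose blocks have the form $\tilde X_h(\omega)$, and let $\zeta=\sup_\omega\|T(\omega)\|$. For $\omega_1\le\omega_2$ and $k\ge1$,*

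$$\|T(\omega_2)-T(\omega_1)\|\le2\pi\zeta\int_{\omega_1}^{\omega_2}\rho_\lambda,\tag{5}$$

$$\zeta^k\le2\pi(k+1)\int\|T\|^k\rho_\lambda.\tag{6}$$

*Proof.* Let $u,v$ be constant unit vectors. By Lemma 1, $f=u^*Tv$ is a polynomial in $\omega$ of degree at most $2m$, divided by $\prod_{i=1}^m|j\omega-s_i|^2$. For such functions, the Bernstein inequality of Borwein and Erdélyi [1] on the real line states that

$$\Big|\frac{df}{d\omega}\Big|\le\sum_{i=1}^m\frac{2|\operatorname{Re}s_i|}{|j\omega-s_i|^2}\ \sup_{\mathbf R}|f|.$$

The right side is at most $2\pi\zeta\rho_\lambda$, which gives (5).

The supremum $\zeta$ is attained at some $\omega_0\in[-\infty,\infty]$. On one side of $\omega_0$ the weight has mass at least $1/2$. By (5),

$$\int\|T\|^k\rho_\lambda\ge\zeta^k\int_0^{1/(2\pi)}(1-2\pi x)^k\,dx,$$

which is (6). $\square$

### 4.3 The Barrier Function

Fix an integer $p$ such that

$$p\ge256\,n,\qquad 2^p\ge8r(m+1).\tag{7}$$

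These conditions imply

$$2^p\ge\max\{8r(m+1),\ 2\pi n(2p+1)\}.\tag{8}$$

For a real symmetric $n\times n$ matrix $S>0$, let

$$Z=\sum_{i,k}S_{ik}X_iX_k,\qquad \mathcal G_p(\lambda,S)=\int\operatorname{tr}(Z^p)\,\rho_\lambda .$$

If $S=EE'$ and $E$ has columns $e_1,\dots,e_n$, then $Z=\mathcal X^*\mathcal X\ge0$, where $\mathcal X$ is the block column with blocks $X_{e_1},\dots,X_{e_n}$. The proposed barrier is

$$\mathcal B_p(\lambda)=\min_{S>0}J(\lambda,S),\qquad J(\lambda,S)=\frac1p\mathcal G_p(\lambda,S)-\log\det S.\tag{9}$$

Minimizing first over the scale of $S$ shows that $\mathcal B_p=\frac np\log\min_{\det S=1}\mathcal G_p$ up to an additive constant. Thus $\mathcal B_p$, like $\mathcal B$, is the logarithm of a frequency integral. For $m=0$, formula (9) is the potential of [11] up to normalization.

**Proposition 1.** *The minimum in (9) is attained at a unique $S=S(\lambda)$, which is smooth in $\lambda$. At this point $\mathcal G_p=n$ and $Z(\omega)\le2I$ for all $\omega$. Moreover, for every $h$,*

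$$\tfrac12|h|_\lambda^2\le h'S^{-1}h=\int\operatorname{tr}(X_h^2Z^{p-1})\rho_\lambda,\tag{10}$$

$$|h|_\lambda^2\le8\int\operatorname{tr}(X_h^2Z^p)\rho_\lambda.\tag{11}$$

*Proof.* By (4), the integrand of $\mathcal G_p$ and each of its derivatives in $(\lambda,S)$ are locally bounded by a multiple of $(1+\omega^2)^{-1}$. We may therefore differentiate under the integral.

As a function of $S\ge0$, $\mathcal G_p$ is convex and homogeneous of degree $p$. It is positive for $S\ne0$, because $|\cdot|_\lambda$ is a norm. Hence $J$ has compact sublevel sets in $S>0$ and a positive definite Hessian in $S$. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

Stationarity in the direction $S$ gives $\mathcal G_p=n$. Stationarity in the direction $hh'$ gives the equality in (10).

Let $\zeta=\sup_\omega\|\mathcal X\|$. Replacing each $X_{e_i}$ by $\tilde X_{e_i}$ does not change $\|\mathcal X\|$. By (6) and (8),

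$$\zeta^{2p}\le2\pi(2p+1)\,\mathcal G_p\le2^p.$$

Thus $Z\le2I$. Since $X_h=((E^{-1}h)'\otimes I_r)\mathcal X$, the inequality in (10) follows.

Finally, $z^{p-1}\le2z^p+2^{1-p}$ for $z\ge0$. Hence (10) gives

$$\tfrac12|h|_\lambda^2\le2\int\operatorname{tr}(X_h^2Z^p)\rho_\lambda+2^{1-p}r(m+1)|h|_\lambda^2.$$

By (8) the last term is at most $|h|_\lambda^2/4$, and (11) follows. $\square$

**Proposition 2.** *$\mathcal B_p$ satisfies (P1).*

*Proof.* We have $\mathcal B_p(\lambda)=n/p-\log\det S(\lambda)$. By (10), the ellipsoid $\{\lambda+h\mid 2h'S(\lambda)^{-1}h<1\}$ lies in $\Omega$. Its semi-axes are at most the diameter of $\Omega$, and the shortest is at most the distance from $\lambda$ to the boundary. Hence $\det S(\lambda)\to0$ at the boundary. $\square$

### Gradients and Hessians of $\mathcal B_p(\lambda)$

We count exact arithmetic operations, with elementary functions at unit cost.

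**Proposition 3.** *Let $\lambda\in\Omega$, the stabilizing solution of (2), and $0<\epsilon<1/2$ be given. A deterministic algorithm computes $\mathcal B_p(\lambda)$, its gradient and its Hessian with error at most $\epsilon$ in $\operatorname{poly}(N,p)\log(1/\epsilon)$ operations. Errors in the derivatives are measured in the norms induced by $\nabla^2\mathcal B_p(\lambda)$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $A_H$, and let $d(s)=(s+1)\chi(s)^{2p+3}$. We have

$$\mathbf H(\omega,\lambda+h)^{-1}=\Psi(I+\tilde X_h)^{-1}\Psi^*.$$

By this identity and (4), the integrands of $Y$, of $\mathcal G_p$, and of their first two derivatives are polynomials in $\omega$ divided by $|d(j\omega)|^2$. The numerators are obtained by multiplying polynomial matrices. The moments $\int\omega^k|d(j\omega)|^{-2}$ are, up to known factors, entries of the controllability Gramian of the companion realization of $d$. They are found from one Lyapunov equation of order $(2p+3)m+1$. So $J$ and its first two derivatives are computed exactly in polynomially many operations.

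The same applies to the matrix $\Gamma$ with entries $\Gamma_{ik}=\int\operatorname{tr}(X_iX_k)\rho_\lambda$. By (6),

$$\frac{|h|_\lambda^2}{6\pi}\le h'\Gamma h\le r(m+1)|h|_\lambda^2.\tag{12}$$

Change coordinates so that $\Gamma=I$. This alters $\mathcal B_p$ by a known constant. By (8), (10), (12) and $Z\le2I$, the minimizer lies in the set $2^{-p}I\le S\le2^pI$. On this set the Hessian of $J$ in $S$ is at least $4^{-p}I$. By (12) and Lemma 2, $J$ and its derivatives up to order three are bounded there by $2^{\operatorname{poly}(N,p)}$.

The ellipsoid method therefore finds $S(\lambda)$ within distance $\epsilon'$ in $\operatorname{poly}(N,p)\log(1/\epsilon')$ operations. At $S=S(\lambda)$,

$$\mathcal B_p=J,\qquad\nabla\mathcal B_p=J_\lambda,\qquad\nabla^2\mathcal B_p=J_{\lambda\lambda}-J_{\lambda S}J_{SS}^{-1}J_{S\lambda}.$$

The right sides are Lipschitz in $S$ with constant $2^{\operatorname{poly}(N,p)}$. Also $\nabla^2\mathcal B_p\ge I/(16N^2)$, by (12) and (13) below. Hence $\epsilon'=2^{-\operatorname{poly}(N,p)}\epsilon$ suffices. $\square$

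### Self-Concordant Properties

The following is the main result.

**Theorem 2.** *Let $\Omega$ be nonempty and bounded, and let $p$ satisfy (7). For all $\lambda\in\Omega$ and $h\in\mathbf R^n$,*

$$\nabla^2\mathcal B_p(\lambda)[h,h]\ge\tfrac1{16}|h|_\lambda^2,\tag{13}$$

$$(\nabla\mathcal B_p(\lambda)[h])^2\le5n\,\nabla^2\mathcal B_p(\lambda)[h,h],\tag{14}$$

$$|\nabla^3\mathcal B_p(\lambda)[h,h,h]|\le3000\,p\,(\nabla^2\mathcal B_p(\lambda)[h,h])^{3/2}.\tag{15}$$

*Consequently $(1500p)^2\mathcal B_p$ is a self-concordant barrier for $\Omega$ with parameter $\vartheta=5n(1500p)^2$. For the least $p$ satisfying (7),*

$$\vartheta=O(n^3+n\log^2N).$$

*Proof.* See the Appendix. $\square$

**Remark 1.** Apart from giving (8), the condition $p\ge256n$ serves only to absorb derivatives of $\rho_\lambda$. These vanish when $m=0$, and then (8) suffices. This recovers, for bounded sets, the theorem of Song and Zhang [11, Theorem 1.1]: an LMI of order $r$ in $n$ variables has a barrier of the form (9), suitably scaled, with parameter $O(n\log^2(2nr))$.

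## 5 Path-following Algorithms for IQC Optimization Problems

Let a $\kappa_0$-central point $\lambda_0$ of $\Omega$ be given. By Theorems 1 and 2, following the central path of $\mathcal B_p$ solves (1) to relative accuracy $\epsilon$ in

$$O\big(\sqrt n\,(n+\log N)\log(N\kappa_0/\epsilon)\big)$$

Newton steps. The term $n$ in the second factor is the cost of letting the weight move. An algorithm can avoid it by freezing the weight for a while, and then replacing it by a finite grid.

**Lemma 4.** *Let $\Lambda$ be open and convex, and let $\mu$ be $\kappa$-central in $W=\Omega\cap\Lambda$. Compute $s_0,\dots,s_m$ at $\mu$, put $\ell=\lceil8\pi\kappa(m+1)\rceil$, and define*

$$G=\{\operatorname{Im}s_k+|\operatorname{Re}s_k|\cot(\pi i/\ell)\mid0\le k\le m,\ 0<i<\ell\},$$

$$C(\mu,\Lambda)=\{\lambda\in\Lambda\mid\tfrac12\mathbf H(\omega,\mu)<\mathbf H(\omega,\lambda)<(1+\kappa)\mathbf H(\omega,\mu)\ \ \forall\omega\in G\}.$$

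*Then $\frac12(\mu+W)\subset C(\mu,\Lambda)\subset W$, and $\mu$ is $2\kappa$-central in $C(\mu,\Lambda)$.*

*Proof.* Write $C=C(\mu,\Lambda)$ and take $X_h$ at $\mu$. The inequalities defining $C$ say that $-\frac12I<X_h<\kappa I$ on $G$, where $h=\lambda-\mu$.

If $\mu+h\in W$, then $\mu-h/\kappa\in W$. Hence $-I<X_h<\kappa I$ at all frequencies, and $\mu+h/2\in C$.

Conversely, let $\mu+h\in C$. Each term of (3) has mass at most $1/\ell$ on each component of $\mathbf R\setminus G$. By (5), for every $\omega\in[-\infty,\infty]$ there is $\omega'\in G$ with

$$\|\tilde X_h(\omega)-\tilde X_h(\omega')\|\le|h|_\mu/(4\kappa).$$

Thus $|h|_\mu\le\kappa+|h|_\mu/4$, so the right side above is at most $1/3$. It follows that $\tilde X_h\ge-\frac56I$ at all frequencies, and $\mu+h\in W$.

The two inclusions give

$$\mu+\frac{C-C}{2\kappa}\subset\frac12\Big(\mu+\mu+\frac{W-W}{\kappa}\Big)\subset\frac12(\mu+W)\subset C.\qquad\square$$

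Below, $\Lambda$ is an ellipsoid or a half-space. Then $C(\mu,\Lambda)$, even with one more linear constraint, is described by a real LMI of order $O(\kappa N^3)$. Set $\kappa=aN^3$ with $a\ge4$. By Remark 1, all these sets have barriers with a common parameter $\vartheta_0=O(n\log^2(aN))$. Since $n\le N^2$, we can fix the absolute constant $a$ so that $\kappa\ge28\vartheta_0$.

**Given:** a $\kappa_0$-central point $\lambda_0\in\Omega$, the number $\kappa_0$, and $0<\epsilon<1$.

**Initialization:** set $\mu:=\lambda_0$ and $\mathcal E:=\{h\mid6\pi h'\Gamma h<1\}$, with $\Gamma$ computed at $\lambda_0$.

- For $k=1,\dots,\lceil\log_2(5N\kappa_0)\rceil$, replace $\mu$ by a $7\vartheta_0$-central point of $C(\mu,\lambda_0+2^k\mathcal E)$, found starting from $\mu$.
- Set $\gamma:=\sup\{c'\lambda\mid\lambda\in\lambda_0+5N\kappa_0\mathcal E\}$.

**Repeat**

1. Set $C:=C(\mu,\{\lambda\mid c'\lambda<\gamma\})$.
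2. Starting from $\mu$, minimize $c'\lambda$ over $C$ to relative accuracy $1/4$. Call the result $\nu$.
3. Set $\gamma^+:=(\gamma+c'\nu)/2$ and $C^+:=C\cap\{\lambda\mid c'\lambda<\gamma^+\}$.
4. Starting from $(\mu+\nu)/2$, find a $7\vartheta_0$-central point $\mu^+$ of $C^+$.
5. Update $\mu:=\mu^+$ and $\gamma:=\gamma^+$.

**Until** $\lceil8\log(6N\kappa_0/\epsilon)\rceil$ rounds are completed. Return $\mu$.

**Theorem 3.** *Let $\Omega$ be nonempty and bounded, and let $\lambda_0$ be $\kappa_0$-central. The algorithm returns a point of $\Omega$ with relative accuracy $\epsilon$. It solves $O(\log(N\kappa_0/\epsilon))$ Riccati equations and eigenvalue problems of order $m$, and it takes*

$$O\big(\sqrt n\,\log^2N\,\log(N\kappa_0/\epsilon)\big)$$

*Newton steps in the variable $\lambda$, each for an LMI of order polynomial in $N$.*

*Proof.* Centrality gives $|\lambda-\lambda_0|_{\lambda_0}\le\kappa_0$ on $\Omega$. By (12),

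$$\lambda_0+\mathcal E\subset\Omega\subset\lambda_0+5N\kappa_0\mathcal E.\tag{16}$$

Let $W_k=\Omega\cap(\lambda_0+2^k\mathcal E)$. The point $\lambda_0$ is $2$-central in $W_0$. By convexity, $W_k-W_k\subset2(W_{k-1}-W_{k-1})$. So a $\kappa/2$-central point of $W_{k-1}$ is $\kappa$-central in $W_k$, and Lemma 4 applies. By its inclusions, the new $\mu$ is $14\vartheta_0$-central, hence $\kappa/2$-central, in $W_k$. By induction, the initialization ends with a $\kappa$-central point of $\Omega$.

Suppose that a round starts with $\mu$ being $\kappa$-central in $W=\Omega\cap\{c'\lambda<\gamma\}$. This holds in the first round, where $W=\Omega$. Put $\Delta=\gamma-v^*$. Since $\frac12(\mu+W)\subset C\subset W$,

$$\inf_Cc'\lambda\le v^*+\Delta/2,\qquad c'\nu\le v^*+3\Delta/4,\qquad\gamma^+-v^*\le7\Delta/8.$$

Next, $\frac12(\nu+C)\subset C^+\subset C$. Hence $(\mu+\nu)/2$ is $4\kappa$-central in $C^+$, and $C^+-C^+\supset\frac14(W-W)$. It follows that $\mu^+$ is $28\vartheta_0$-central, hence $\kappa$-central, in $\Omega\cap\{c'\lambda<\gamma^+\}$. The hypothesis therefore holds in every round.

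By (16), the initial $\Delta$ is at most $6N\kappa_0(\sup_\Omega c'\lambda-v^*)$. This proves the accuracy claim. By Theorem 1, each initialization step and each round takes $O(\sqrt{\vartheta_0}\log(\vartheta_0\kappa))=O(\sqrt n\log^2N)$ Newton steps. $\square$

## 6 Comparison with the Conventional Method

| Barrier | Parameter |
|---|---|
| Logarithmic barrier of the equivalent SDP [10] | $m+r$ |
| Barrier of [11] on the equivalent SDP | $O((n+m^2)\log^2N)$ |
| $\mathcal B$ of [3] | not self-concordant in general |
| Universal barrier [6], given by a volume | $n$ |
| Theorem 2 | $O(n^3+n\log^2N)$ |

The parameter in Theorem 2 is of smaller order than $m+r$ whenever $n=o(N^{1/3})$. It is $O(n^3)$ even when the number of states is exponential in $n$. The number of Newton steps per digit of accuracy in Theorem 3 is of smaller order than the conventional $\sqrt{m+r}$ in the wider range $n=o(N/\log^4N)$.

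A cube requires parameter at least $n$ [10, Section 2.3]. We do not know whether a single, deterministically and efficiently computable barrier for $\Omega$ can always have parameter nearly linear in $n$. Our constants are large and have not been optimized. The comparisons concern barrier parameters and Newton steps, and we claim no improvement in total running time.

## 7 Summary

The barrier $\mathcal B$ of [3] need not be self-concordant. Every IQC problem with a nonempty bounded feasible set nevertheless has a computable self-concordant barrier in the original variables, with parameter $O(n^3+n\log^2N)$. The key is a frequency weight determined by the poles of the spectral factor $\Psi$. Freezing this weight in stages gives an algorithm whose number of Newton steps is $\sqrt n$ times logarithmic factors.

## Appendix: Proof of Theorem 2

The use of exponential curves and of a curvature bound for trace powers follows [11]. We prove the version we need, and then include the moving weight. Put $q=2p$.

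For Hermitian matrices $\mathcal Z$ and $D$, let

$$\phi(D)=\frac1q\operatorname{tr}\big((e^D\mathcal Z)^q\big),\qquad\phi_k(D)=\frac{d^k}{dt^k}\phi(tD)\Big|_{t=0}.$$

Thus $\phi_0=\frac1q\operatorname{tr}\mathcal Z^q$ and $\phi_1(D)=\operatorname{tr}(D\mathcal Z^q)$.

**Lemma 5.** *For $p\ge2$, $\phi_2$ is a nonnegative quadratic form, and*

$$\phi_1(D)^2\le\phi_0\,\phi_2(D),\qquad\phi_2(D)\le q\,\phi_1(D^2),\tag{17}$$

$$\|(D\mathcal Z+\mathcal ZD)\mathcal Z^{p-1}\|_F^2\le\min\{\phi_2(D),\,4\phi_1(D^2)\},\tag{18}$$

$$|\phi_3(D)|\le q\|D\|\,\big(6\phi_2(D)+9\phi_1(D^2)\big).\tag{19}$$

*Proof.* Diagonalize $\mathcal Z$, with eigenvalues ordered so that $|z_1|\le|z_2|\le\cdots$. Differentiation and symmetrization give

$$\phi_2(D)=\sum_{a=0}^{q-1}\operatorname{tr}(D\mathcal Z^aD\mathcal Z^{q-a})=\sum_{i,k}|D_{ik}|^2\eta(z_i,z_k),$$

$$\eta(x,y)=\tfrac12(x+y)^2\sum_{a=0}^{p-1}x^{2a}y^{q-2-2a}\ge0.$$

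Since $\eta(x,x)=qx^q$, the first part of (17) follows from the Cauchy–Schwarz inequality applied to the diagonal terms.

Young's inequality gives $|x^ay^{q-a}|\le\frac aqx^q+\frac{q-a}qy^q$. Hence

$$|\operatorname{tr}(D\mathcal Z^aD\mathcal Z^{q-a})|\le\phi_1(D^2)\qquad(0\le a\le q).$$

Summing over $a$ proves the second part of (17). The cases $a=0$ and $a=2$, with the triangle inequality, give the second bound in (18).

The left side of (18) equals $\sum_{i,k}|D_{ik}|^2\frac12(z_i+z_k)^2(z_i^{q-2}+z_k^{q-2})$. This retains two of the terms of $\eta$, so it is at most $\phi_2(D)$.

For (19), differentiate three times and average over cyclic rotations of the trace:

$$\phi_3(D)=\sum_{i,k,l}D_{li}D_{ik}D_{kl}\,w(z_i,z_k,z_l),\qquad w(x,y,z)=\sum_{a+b+e=q}w_{abe}\,x^ay^bz^e.$$

Here $w_{abe}$ equals $2$, $1$ or $1/3$ according as none, one or two of $a,b,e$ vanish.

The summand is invariant under cyclic rotation of $(l,i,k)$. Split the triples according to the first position at which the largest index occurs, and rotate that index into the position $l$. This expresses $\phi_3(D)$ as three sums. In each of them, for fixed $l$, the indices $i$ and $k$ range independently over subsets of $\{1,\dots,l\}$.

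Fix one of the three sums and an index $l$. We may assume $z_l\ne0$, since otherwise all its terms vanish. For $i\le l$ put $x_i=z_i/z_l\in[-1,1]$. For a real function $u$, put $\|u\|_l^2=\sum_{i\le l}|D_{il}|^2u(x_i)^2$. Over the ranges in question,

$$\Big|\sum_{i,k}D_{li}\,u(x_i)\,D_{ik}\,v(x_k)\,D_{kl}\Big|\le\|D\|\,\|u\|_l\|v\|_l.\tag{20}$$

Let $u_a(x)=(1+x)x^{2a}$ and write

$$w(x,y,1)=2\sum_{a+b<p}u_a(x)u_b(y)+w_0(x,y).$$

The sum on the right contains each monomial of degree at most $q$ once, except those of degree $q$ with both exponents even, which are absent. Therefore $w_0$ has $3(q-1)$ coefficients of modulus one, and three more of moduli $5/3$, $1/3$, $1/3$. Their total is less than $3q$.

By (20) and the Cauchy–Schwarz inequality, the index $l$ contributes at most

$$z_l^q\,\|D\|\Big(2p\sum_{a<p}\|u_a\|_l^2+3q\|1\|_l^2\Big).$$

Since $x_i^{4a}\le x_i^{2a}$, we have $z_l^q\sum_{a<p}u_a(x_i)^2\le2\eta(z_i,z_l)$. Summing over $l$ bounds each of the three sums by $q\|D\|(2\phi_2(D)+3\phi_1(D^2))$. This proves (19). $\square$

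### Proof of Theorem 2

**Reduction to a curve.** Fix $\lambda$ and $h$, and write $S(\lambda)=EE'$. For a real symmetric $L$, consider

$$f(t)=J(\lambda+th,\ Ee^{tL}E').$$

Choose $L$ so that $ELE'$ is the derivative of $S(\lambda+th)$ at $t=0$. Then $Ee^{tL}E'$ differs from the minimizer by a term of order $t^2$. Hence $f(t)-\mathcal B_p(\lambda+th)$ is of order $t^4$, and it suffices to estimate $\dot f$, $\ddot f$, $\dddot f$ at $t=0$.

At each frequency, define the following matrices of order $(n+1)r$:

$$\mathcal Z=\begin{bmatrix}0&\mathcal X^*\\\mathcal X&0\end{bmatrix},\qquad\hat L=\operatorname{diag}(0,L)\otimes I_r,\qquad\hat X=I_{n+1}\otimes X_h,\qquad D=\hat L-\hat X.$$

Note that $\operatorname{tr}\mathcal Z^q=2\operatorname{tr}Z^p$, and that $\hat L$ commutes with $\hat X$.

At $\lambda+th$, the matrices $X_i$ are simultaneously similar to $(I+tX_h)^{-1}X_i$. Replacing $E$ by $Ee^{tL/2}$ replaces $\mathcal Z$ by $e^{t\hat L/2}\mathcal Ze^{t\hat L/2}$. Along the curve, therefore, $\mathcal Z$ becomes similar to $(I+t\hat X)^{-1}e^{t\hat L}\mathcal Z$. Consequently

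$$f(t)=\int g(t)\,\rho_{\lambda+th}-t\operatorname{tr}L-\log\det S(\lambda),\qquad g(t)=\phi\big(t\hat L-\log(I+t\hat X)\big).$$

Let $\phi_2(\cdot,\cdot)$ be the symmetric bilinear form of $\phi_2$. At $t=0$, the chain rule gives

$$g=\phi_0,\qquad\dot g=\phi_1(D),\qquad\ddot g=\phi_2(D)+\phi_1(\hat X^2),$$

$$\dddot g=\phi_3(D)+3\phi_2(D,\hat X^2)-2\phi_1(\hat X^3).$$

**Basic estimates.** Write $\rho=\rho_\lambda$, and let $\langle T\rangle=\int\operatorname{tr}(T\mathcal Z^q)\rho$. This is a positive linear functional. The formula for $f$ holds for every $h$ and every symmetric $L$. Taking $h=0$, stationarity of $S(\lambda)$ says that $\langle\hat L\rangle=\operatorname{tr}L$ for every real symmetric $L$. Applying this also to $L^2$, and using $\mathcal G_p=n$, we get

$$\langle\hat L\rangle=\operatorname{tr}L,\qquad\langle\hat L^2\rangle=\|L\|_F^2,\qquad\langle I\rangle=2n.\tag{21}$$

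Put

$$\alpha=\int\phi_2(D)\rho,\qquad\beta=\langle\hat X^2\rangle,\qquad\sigma=\sqrt{\alpha+\beta},\qquad M=|h|_\lambda,\qquad\delta=\frac np\le\frac1{256}.$$

The upper left block of the block diagonal matrix $\mathcal Z^q$ is $Z^p$. So (11), (17) and the Cauchy–Schwarz inequality give

$$M^2\le8\beta,\qquad\int g\rho=\delta,\qquad\int|\dot g|\rho\le\sqrt{\delta\alpha},\qquad\int|\ddot g|\rho=\sigma^2.\tag{22}$$

Lemma 2 gives

$$|\dot\rho|\le2M\rho,\qquad|\ddot\rho|\le8M^2\rho,\qquad|\dddot\rho|\le48M^3\rho.\tag{23}$$

**The second derivative.** We have $\ddot f=\alpha+\beta+2\int\dot g\dot\rho+\int g\ddot\rho$. The last two terms come from the motion of the weight and may be negative. By (22) and (23),

$$\ddot f\ge\alpha+\beta-4M\sqrt{\delta\alpha}-8\delta M^2\ge\frac\alpha2+\beta-16\delta M^2\ge\frac{\sigma^2}2.\tag{24}$$

The last step uses $16\delta M^2\le128\delta\beta\le\beta/2$. Since $M^2\le8\sigma^2$, this proves (13), and in particular convexity.

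**The first derivative.** By (21), $\dot f=-\langle\hat X\rangle+\int g\dot\rho$. Hence

$$|\dot f|\le\sqrt{2n\beta}+2M\delta\le\tfrac32\sqrt n\,\sigma.$$

Together with (24), this proves (14).

**The velocity of the minimizer.** Consider the seminorm defined by

$$\|T\|_*^2=\int\|(T\mathcal Z+\mathcal ZT)\mathcal Z^{p-1}\|_F^2\,\rho.$$

The matrix $\hat L\mathcal Z$ vanishes in its first $r$ rows, and $\mathcal Z\hat L$ vanishes in all the other rows. Therefore $\|\hat L\|_*^2\ge\langle\hat L^2\rangle=\|L\|_F^2$. By (18),

$$\|L\|_F\le\|D\|_*+\|\hat X\|_*\le\sqrt\alpha+2\sqrt\beta.$$

It follows that

$$\sup_\omega\|D\|\le\|L\|_F+M\le(\sqrt5+\sqrt8)\,\sigma\le5.1\,\sigma,\qquad\langle D^2\rangle\le(\|L\|_F+\sqrt\beta)^2\le10\,\sigma^2.\tag{25}$$

**The third derivative.** By (19) and (25),

$$\int|\phi_3(D)|\rho\le5.1\,q\sigma\,(6\sigma^2+90\sigma^2)\le490\,q\sigma^3.$$

By the Cauchy–Schwarz inequality, (17), and $\langle\hat X^4\rangle\le M^2\beta$,

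$$3\int|\phi_2(D,\hat X^2)|\rho\le3M\sqrt{q\alpha\beta}\le5\sqrt q\,\sigma^3.$$

The remaining terms of $\dddot f$ are

$$-2\langle\hat X^3\rangle+3\int\ddot g\dot\rho+3\int\dot g\ddot\rho+\int g\dddot\rho.$$

By (22) and (23), the modulus of this sum is at most

$$2M\beta+6M\sigma^2+24M^2\sqrt{\delta\alpha}+48M^3\delta\le(6+17+12+5)\,\sigma^3.$$

Condition (8) implies $q\ge8$. Adding the three bounds and using (24),

$$|\dddot f|\le500\,q\sigma^3\le1000\,p\,(2\ddot f)^{3/2}\le3000\,p\,\ddot f^{\,3/2}.$$

This is (15). Property (P1) is Proposition 2, and the scaling rule of Section 3 gives $\vartheta=5n(1500p)^2$. The least $p$ satisfying (7) is $O(n+\log N)$, which completes the proof. $\square$
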